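\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}

\begin{document}

\title{A Short Proof of Model Selection Consistency for Nonlocal Priors in Ultrahigh Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An elementary proof is given of the theorem of Shin, Bhattacharya and Johnson that nonlocal priors select the true linear model when the number of covariates grows sub-exponentially in the sample size. We bound the likelihood pointwise and then integrate the bound against the prior. The tools are one union bound for central chi-square variables and the inequality between the arithmetic and geometric means. No estimator of the regression coefficients is needed. The argument treats exponential moment and inverse moment priors together, extends to an unknown variance, and supplies a rate of convergence. It also allows a fixed prior scale. We state the eigenvalue condition in the form on which the original proof relies, and we show by example that its printed form is not sufficient.
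\end{abstract}

\section{Introduction}
Nonlocal priors, whose densities vanish at the null value of a parameter, were proposed for testing by \citet{JR10} and for variable selection by \citet{JR12}. The latter article established strong selection consistency, meaning that the posterior probability of the true model tends to one, for linear models with $p\le n$ covariates. \citet{SBJ} carried this property over to $\log p=O(n^\alpha)$, $\alpha<1$, for the product exponential moment (peMoM) and product inverse moment (piMoM) priors, by letting the scale $\tau$ of the prior grow faster than $\log p$. Their theorem is the subject of this article.

The original proof completes the square in each marginal likelihood, which leaves an intractable integral centered at a ridge estimator. Five lemmas then bound this integral on both sides, bound noncentral chi-square tails, control the ridge estimator coordinate by coordinate, and carry out two stratified sums over models. The piMoM prior needs a further comparison argument. Later analyses of nonlocal priors also work with statistics fitted under each model. \citet{BW} study posterior modes under a scale mixture of piMoM priors, while \citet{CKG} and \citet{R22} treat product moment priors through tail bounds for residual sums of squares. We know of no earlier simplification of the proof of \citet{SBJ}.

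Our proof does not complete the square. On a single event of high probability, the log-likelihood ratio in every model lies between two nonrandom quadratics centered at the true coefficient vector. A model that omits a true variable is ruled out at once by the upper quadratic. A model with a spurious coefficient $b$ pays a multiple of $b^2$ to the likelihood and a multiple of $1/b^2$ to the prior, and the sum of these costs is large for every $b$. There is thus no need to locate the posterior within a model, and one wrong variable per model is enough.

Several ingredients come from earlier work. Bounding the numerator and denominator of a posterior separately, the latter by the prior mass near the truth, goes back to \citet{S65}; see \citet{CSV} for sparse regression. \citet{GLV} and \citet{YP} eliminate large models by showing that they have little prior mass near the truth, and theirs is the closest approach in spirit, although we need none of their tests or sieves. Our treatment of the noise is standard in penalized least squares \citep[e.g.,][]{BM}. The order $\exp(-cn^{1/2})$ of the Bayes factor for a spurious variable is known in fixed dimension \citep{JR10,RT}. \citet{SBJ} identified the corresponding high-dimensional penalty, and they also split off a fraction of the kernel $\exp(-\tau/b^2)$ when comparing the two priors. Our contribution is the short route from these ideas to the theorem.

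\section{Nonlocal priors for the linear model}
Let $X$ be a nonrandom $n\times p$ matrix, $p\ge2$, and suppose that
\[
y=X\beta^0+\epsilon,\qquad \epsilon\sim N_n(0,\sigma_0^2 I_n).
\]
A model is a set $\bk\subseteq\{1,\dots,p\}$, and $X_\bk$ consists of the columns that it indexes. The true model $\bt$ is the support of $\beta^0$, and $s=|\bt|$. As in \citet{SBJ}, the quantities $\bt$, $\beta^0_\bt$ and $\sigma_0^2$ do not change with $n$.

Given $\bk$ and the variance $\sigma^2$, the prior sets $\beta_j=0$ for $j\notin\bk$ and draws the other coordinates of $\beta\in\mathbb R^p$ independently from the density
\begin{equation}\label{eq:prior}
f(b)=\tau^{-1/2}\,h(b/\tau^{1/2})\exp(-\tau/b^2).
\end{equation}
The peMoM prior \citep{RTJ} and the piMoM prior of fixed integer order $r\ge1$ \citep{JR12}, in the parametrization of \citet{SBJ}, correspond respectively to
\[
h(z)=(2\pi\sigma^2)^{-1/2}\exp\{2^{1/2}/\sigma-z^2/(2\sigma^2)\}
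\qquad\text{and}\qquad
h(z)=z^{-2r}/\Gamma(r-1/2).
\]
The scale $\tau=\tau_{n,p}$ may depend on $n$ and $p$. We write $E_\bk$ for expectation over $\beta$ under this prior, with the data held fixed.

The prior on models is uniform on $\{\bk:|\bk|\le q_n\}$, where $q_n\ge\max(s,1)$. All sums and extrema over $\bk$ refer to this set, which has at most $(p+1)^{q_n}$ elements. Define
\[
L(\beta)=\exp\left\{\frac{\|\epsilon\|^2-\|y-X\beta\|^2}{2\sigma^2}\right\},\qquad
M_\bk=E_\bk L(\beta),\qquad D(\beta)=\|X(\beta-\beta^0)\|^2 .
\]
The marginal likelihood of $\bk$ given $\sigma^2$ is then
\begin{equation}\label{eq:marg}
m_\bk(y\mid\sigma^2)=(2\pi\sigma^2)^{-n/2}\exp\{-\|\epsilon\|^2/(2\sigma^2)\}\,M_\bk ,
\end{equation}
so that $\pi(\bk\mid y)\propto M_\bk$ when the variance is known.

\section{Model selection consistency}\label{sec:theory}
Let $\nu_{\bk*}$ and $\nu_\bk^*$ be the smallest and largest eigenvalues of $X_\bk^\T X_\bk/n$, for nonempty $\bk$. We write $a_n\prec b_n$, or $b_n\succ a_n$, when $a_n=o(b_n)$. The conditions printed in \citet{SBJ} are the following.

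\medskip
{\em Assumption 1.} $\log p=O(n^\alpha)$ for some $\alpha\in(0,1)$.

\smallskip
{\em Assumption 2.} $\log p\prec\tau\prec n$.

\smallskip
{\em Assumption 3.} $q_n\log p\prec\tau$.

\smallskip
{\em Assumption 4.} $\min_{\bk}\nu_{\bk*}\succ\tau/n$.

\smallskip
{\em Assumption 5.} $C_1<\nu_{\bt*}\le\nu_\bt^*<C_2$, with $C_1,C_2$ positive and fixed.

\medskip
\noindent We use the fourth condition in the following form.

\medskip
{\em Assumption 4$'$.} $\min_{\bk}\nu_{(\bk\cup\bt)*}\succ(\tau+\log n)/n$.

\medskip
Both differences are implicit in the original proof. First, its treatment of models with $\bt\not\subseteq\bk$ applies the eigenvalue bound to $\bk\cup\bt$, which can have more than $q_n$ elements. Second, its sum over these models absorbs powers of $n$ into powers of $p$, as is natural when $p\gg n$. Whenever $p$ is at least a positive power of $n$, Assumption 2 gives $\log n\prec\tau$ and the term $\log n$ is redundant. We keep it so as to cover small $p$ as well. Section \ref{sec:nec} shows that the theorem is false if either difference is ignored.

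To state the results, put
\[
\lambda_n=n\min\Big\{1,\ \min_\bk\nu_{(\bk\cup\bt)*}\Big\},\qquad \rho_n=(\lambda_n\tau)^{1/2}.
\]
Assumptions 2 and 4$'$ give $\lambda_n\succ\tau+\log n$, and hence $\rho_n\succ\tau$. Together with Assumption 3, they therefore imply
\begin{equation}\label{eq:weak}
\liminf_{n\to\infty}\tau>0,\qquad \tau+q_n\log p\prec\rho_n,\qquad \log n\prec\lambda_n .
\end{equation}
Only \eqref{eq:weak} and Assumption 5 enter the proofs, which are given in the Supplemental Materials below.

\begin{theorem}\label{thm:known}
Let the variance be known, and let the prior be peMoM or piMoM. Suppose that Assumptions 1--3, 4$'$ and 5 hold or, more generally, that \eqref{eq:weak} and Assumption 5 hold. Then, with probability tending to one,
\[
1-\pi(\bt\mid y)\le\exp\{-\rho_n/(3\sigma_0)\}.
\]
In particular, $\pi(\bt\mid y)\to1$ in probability.
\end{theorem}

For an unknown variance, \citet{SBJ} use an inverse gamma prior. Its particular form plays no role in our argument.

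\begin{theorem}\label{thm:unknown}
Let $\sigma^2$ be unknown and have, independently of $\bk$, a fixed proper prior $G$ on $(0,\infty)$ whose support contains $\sigma_0^2$. Under the other conditions of Theorem \ref{thm:known}, we have $1-\pi(\bt\mid y)\le2\exp\{-\rho_n/(3\sigma_0)\}$ with probability tending to one.
\end{theorem}

These statements cover both consistency theorems of \citet{SBJ} and both of their corollaries. That article left open whether a fixed $\tau$ can give consistency when $p\gg n$. An answer can be read directly from \eqref{eq:weak}.

\begin{corollary}
Let $\tau$ be fixed. If Assumption 5 holds, $\min_\bk\nu_{(\bk\cup\bt)*}$ is bounded away from zero, and $q_n\log p\prec n^{1/2}$, then the conclusions of Theorems \ref{thm:known} and \ref{thm:unknown} hold.
\end{corollary}

The uniform prior on models may be replaced by any prior on the same set for which $\max_\bk\pi(\bk)/\pi(\bt)\le\exp\{O(q_n\log p)\}$, because the proofs already absorb a factor of this size. Beta-binomial priors with fixed parameters are included.

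\section{The role of the eigenvalue condition}\label{sec:nec}
We now show that neither difference between Assumptions 4 and 4$'$ can be dispensed with.

\begin{proposition}\label{prop:nec}
Consider the peMoM prior with known variance $\sigma_0^2=1$. In each of the following settings there is an example in which Assumptions 1--5 hold and $\pi(\bt\mid y)\to0$ in probability:
\begin{itemize}
\item[(a)] $p=n^2$, $q_n\to\infty$, and every column of $X$ has squared norm $n$;
\item[(b)] $p=q_n=3$, so that Assumption 4 covers every set $\bk\cup\bt$.
\end{itemize}
\end{proposition}

In (a), a false model of size $q_n$ reproduces the true mean with large coefficients, which the prior favors. In (b), a model smaller than $\bt$ nearly reproduces the true mean and gains a factor $n^{1/2}$ by having one parameter fewer.

When $p\ge n$, the difficulty is confined to models near the size limit. Our proofs apply unchanged to any subcollection of models that includes $\bt$, with $\lambda_n$ computed over that subcollection. Under Assumptions 1--5 exactly as printed and $p\ge n$, they therefore show that the sum of $\pi(\bk\mid y)/\pi(\bt\mid y)$ over all $\bk\ne\bt$ with $|\bk\cup\bt|\le q_n$ tends to zero in probability.

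\section{Conclusion}
The consistency of peMoM and piMoM priors comes down to a comparison of three quantities on the logarithmic scale. The noise and the number of models contribute about $q_n\log p$. The prior costs the true model about $\tau$. Any wrong model pays at least a multiple of $(\lambda_n\tau)^{1/2}$, which exceeds both. The prior enters the proof only through the three bounds in Lemma \ref{lem:prior}, so the theorems hold for every product prior that satisfies them.

\pagebreak
\begin{center}
\textbf{\Large Supplemental Materials}
\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Preliminary Results}
Throughout, $V=[\sigma_0^2/2,\,2\sigma_0^2]$.

\begin{lemma}\label{lem:prior}
Let $\tau$ be bounded away from zero, and let $B\subset\mathbb R\setminus\{0\}$ be compact. For either prior there is a constant $K$, free of $\tau$ and of $\sigma^2\in V$, such that
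\[
\text{(i) } \int e^{\tau/(2b^2)}f(b)\,db\le K,\qquad
\text{(ii) } f\le K,\qquad
\text{(iii) } f\ge e^{-K\tau}\ \text{on } B.
\]
\end{lemma}

\begin{proof}
Put $z=b/\tau^{1/2}$ in \eqref{eq:prior}. The integral in (i) becomes $\int h(z)e^{-1/(2z^2)}dz$, and $f(b)\le\tau^{-1/2}h(z)e^{-1/(2z^2)}$. For both choices of $h$, the function $h(z)e^{-1/(2z^2)}$ is bounded and integrable, uniformly in $\sigma^2\in V$. This gives (i) and (ii). On $B$ we have $-\log f(b)=\tau/b^2+O(1+|\log\tau|)=O(\tau)$, which gives (iii).
\end{proof}

\begin{lemma}\label{lem:lik}
Let $a_n\succ q_n\log p$. With probability tending to one,
\begin{equation}\label{eq:sandwich}
-a_n-\tfrac34D(\beta)\ \le\ \sigma^2\log L(\beta)\ \le\ a_n-\tfrac14D(\beta)
\end{equation}
for all $\sigma^2>0$ and all $\beta$ with at most $q_n$ nonzero coordinates.
\end{lemma}

\begin{proof}
Let $P_\bk$ be the orthogonal projection onto the column space of $X_{\bk\cup\bt}$. Then $\|P_\bk\epsilon\|^2/\sigma_0^2$ is $\chi^2_d$ with $d\le2q_n$. Since $E\exp(\chi_d^2/4)=2^{d/2}$, Markov's inequality and a union bound give
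\[
P\Big(\max_\bk\|P_\bk\epsilon\|^2>a_n\Big)\le(2p+2)^{q_n}\exp\{-a_n/(4\sigma_0^2)\}\to0 .
\]
Outside this event, $|\epsilon^\T X(\beta-\beta^0)|\le\{a_nD(\beta)\}^{1/2}\le a_n+D(\beta)/4$. It remains to note that $\sigma^2\log L(\beta)=\epsilon^\T X(\beta-\beta^0)-D(\beta)/2$.
\end{proof}

\section{Proofs of Main Results}

\begin{proof}[{\bf Proof of Theorem \ref{thm:known}}]
By \eqref{eq:weak} we have $\tau\prec\rho_n$, which is the same as $\rho_n\prec\lambda_n$. We can thus choose $a_n$ with
\[
\tau+q_n\log p\prec a_n\prec\rho_n\prec\lambda_n\le n .
\]
We work on the event where \eqref{eq:sandwich} holds, and take $n$ large. All bounds below are uniform in $\bk$ and in $\sigma^2\in V$. We shall show that
\begin{equation}\label{eq:two}
M_\bt\ge n^{-s/2}e^{-O(a_n)},\qquad
M_\bk\le n^{-s/2}e^{O(a_n)-\rho_n/(2\sigma)}\quad(\bk\ne\bt).
\end{equation}
By the definition of $\lambda_n$, every $\beta$ supported in $\bk$ satisfies $D(\beta)\ge\lambda_n\|\beta-\beta^0\|^2$.

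\medskip
{\em The true model.} Consider the cube $0\le\beta_j-\beta_j^0\le n^{-1/2}$, $j\in\bt$. Its prior probability is at least $n^{-s/2}e^{-sK\tau}$ by Lemma \ref{lem:prior}(iii), and $D\le C_2s$ on it by Assumption 5. The lower bound in \eqref{eq:sandwich} now gives the first part of \eqref{eq:two}.

\medskip
{\em Models that omit some $j\in\bt$.} Here $D\ge\lambda_n(\beta_j^0)^2$, so
\[
M_\bk\le\exp\{a_n/\sigma^2-\lambda_n(\beta_j^0)^2/(4\sigma^2)\}.
\]
This gives \eqref{eq:two}, because $\lambda_n\succ\rho_n+\log n$.

\medskip
{\em Models that contain $\bt$ and some $j\notin\bt$.} Here $D\ge\lambda_n\beta_j^2$, so the inequality between the arithmetic and geometric means gives
\[
\frac{D}{8\sigma^2}+\frac{\tau}{2\beta_j^2}\ \ge\
\frac{\lambda_n\beta_j^2}{8\sigma^2}+\frac{\tau}{2\beta_j^2}\ \ge\ \frac{\rho_n}{2\sigma}.
\]
Applying this to one half of the term $D/4$ in \eqref{eq:sandwich}, we obtain
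\[
M_\bk\le e^{a_n/\sigma^2-\rho_n/(2\sigma)}\;E_\bk\Big[e^{\tau/(2\beta_j^2)}\,e^{-D/(8\sigma^2)}\Big].
\]
Integrate over $\beta_\bt$ first. With the other coordinates fixed, Assumption 5 gives $D\ge C_1n\|\beta_\bt-\mu\|^2$, where $\mu$ minimizes the quadratic $D$ over $\beta_\bt$. By Lemma \ref{lem:prior}(ii), the conditional expectation of $e^{-D/(8\sigma^2)}$ is therefore at most $K^s\{8\pi\sigma^2/(C_1n)\}^{s/2}$. The other factor has expectation at most $K$ by Lemma \ref{lem:prior}(i). This completes the proof of \eqref{eq:two}.

\medskip
There are $e^{O(a_n)}$ models, $a_n\prec\rho_n$, and $2\sigma\le2^{3/2}\sigma_0<3\sigma_0$. Hence \eqref{eq:two} yields
\begin{equation}\label{eq:sum}
\sum_{\bk\ne\bt}M_\bk\le e^{-\rho_n/(3\sigma_0)}M_\bt\qquad\text{for all }\sigma^2\in V.
\end{equation}
The theorem is the case $\sigma^2=\sigma_0^2$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:unknown}}]
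Now $\pi(\bk\mid y)$ is proportional to $m_\bk(y)=\int m_\bk(y\mid v)\,G(dv)$. By \eqref{eq:marg} and \eqref{eq:sum}, the values $v\in V$ contribute at most $e^{-\rho_n/(3\sigma_0)}m_\bt(y)$ to $\sum_{\bk\ne\bt}m_\bk(y)$. We show that the other values are negligible.

Let $\psi(v,w)=\log(2\pi v)+w/v$ and $\psi_0=\psi(\sigma_0^2,\sigma_0^2)$. Both $w_n=\|\epsilon\|^2/n$ and $w_n'=w_n-2a_n/n$ tend to $\sigma_0^2$ in probability. By \eqref{eq:marg} and \eqref{eq:sandwich}, for every $v>0$,
\[
m_\bk(y\mid v)=e^{-n\psi(v,w_n)/2}M_\bk\le e^{-n\psi(v,w_n')/2}.
\]
For $w\in V$, the function $\psi(\cdot,w)$ decreases up to $w$ and increases afterwards, so its infimum outside $V$ is its value at an endpoint of $V$. When $w=\sigma_0^2$, the two endpoint values exceed $\psi_0$ by $1-\log2$ and $\log2-1/2$, and both numbers are larger than $1/6$. By continuity, with probability tending to one,
\[
m_\bk(y\mid v)\le e^{-n(\psi_0+1/6)/2}\qquad\text{for all $\bk$ and all }v\notin V.
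\]
Next, choose a fixed open interval $U$ with $\sigma_0^2\in U\subset V$ such that $\psi\le\psi_0+1/12$ on $U\times U$. Then $G(U)>0$, and $w_n\in U$ with probability tending to one. In that case \eqref{eq:two} gives
\[
m_\bt(y)\ge G(U)\,n^{-s/2}e^{-O(a_n)}e^{-n(\psi_0+1/12)/2}.
\]
Summing over the $e^{O(a_n)}$ models and using $a_n\prec\rho_n\prec n$, we conclude that
\[
\sum_{\bk\ne\bt}\frac{m_\bk(y)}{m_\bt(y)}\le e^{-\rho_n/(3\sigma_0)}+e^{-n/24+o(n)}\le2e^{-\rho_n/(3\sigma_0)}.\qedhere
\]
\end{proof}

\section{Counterexamples}
This section is not used in the proofs of the theorems. Note that Lemmas \ref{lem:prior} and \ref{lem:lik} involve no eigenvalue condition.

\begin{proof}[{\bf Proof of Proposition \ref{prop:nec}}]
(a) Take $\bt=\{1\}$, $\beta_1^0=1$, $p=n^2$, $q_n=q=\lfloor\log n\rfloor$ and $\tau=q^3$. Assumptions 1--3 hold. Let $\bk=\{2,\dots,q+1\}$. Choose $X_\bk$ so that $X_\bk^\T X_\bk/n$ has eigenvalue $q^{-3}$ on the constant vectors and eigenvalue $(q-q^{-3})/(q-1)$ on their orthogonal complement. Set $X_1=q\sum_{j\in\bk}X_j$. These $q+1$ columns all have squared norm $n$, so Assumption 5 holds.

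Choose the other columns orthogonal to these, with squared norm $n$ and with pairwise inner products at most $n/(2q)$ in absolute value. This is possible for large $n$. Indeed, by Hoeffding's inequality, rescaled random sign vectors in the $(n-q)$-dimensional orthogonal complement fail with probability at most $p^2\exp\{-(n-q)/(8q^2)\}$.

To check Assumption 4, let $A$ be the Gram matrix of the first $q+1$ columns, divided by $n$. It annihilates $z=(-1,q,\dots,q)^\T$, and its other eigenvalues are at least $q^{-3}$ by interlacing. A unit vector $x$ with some $x_i=0$ has squared distance at least $z_i^2/\|z\|^2\ge1/(1+q^3)$ from the line spanned by $z$. Thus $x^\T Ax\ge q^{-6}/2$. For any $q$ of the other columns, the Gram matrix divided by $n$ has eigenvalues at least $1/2$, by diagonal dominance. The minimum in Assumption 4 is therefore at least $q^{-6}/2\succ\tau/n$.

Apply Lemma \ref{lem:lik} with $a_n=q^{5/2}$. On the cube $0\le\beta_j-q\le1/(qn^{1/2})$, $j\in\bk$, we have $D\le1$ and $-\log f(\beta_j)=O(q)$. The cube has prior probability $e^{-O(q^2)}$, so $M_\bk\ge e^{-O(q^{5/2})}$. Under $\bt$, we have $D\ge n$ when $|\beta_1|>2$. By Lemma \ref{lem:prior}(i) and Markov's inequality, the event $|\beta_1|\le2$ has prior probability at most $Ke^{-\tau/8}$. Hence
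\[
M_\bt\le e^{q^{5/2}}\big(e^{-n/4}+Ke^{-q^3/8}\big),
\]
and $\pi(\bt\mid y)\le M_\bt/M_\bk\to0$ in probability.

\medskip
(b) Take $\bt=\{1,2\}$, $\beta_1^0=\beta_2^0=1$, $\ell_n=(\log n)/4$ and $\tau=\ell_n^{1/2}$. For orthonormal vectors $e_1,e_2,e_3$, let
\[
X_1=n^{1/2}e_1,\qquad X_2=n^{1/2}e_2,\qquad X_3=X_1+X_2+\ell_n^{1/2}e_3 .
\]
Then $\|Xx\|^2\ge\ell_n\{(x_1+x_3)^2+(x_2+x_3)^2+x_3^2\}\ge\ell_n\|x\|^2/5$, and Assumptions 1--5 hold.

Apply Lemma \ref{lem:lik} with $a_n=\tau$. By Lemma \ref{lem:prior}(ii), $M_\bt\le4\pi K^2e^\tau/n=n^{-1+o(1)}$. Under the model $\{3\}$, we have $D=\ell_n+O(1)$ for $1\le\beta_3\le1+n^{-1/2}$. Lemma \ref{lem:prior}(iii) then gives
\[
M_{\{3\}}\ge n^{-1/2}e^{-3\ell_n/4-O(\tau)}=n^{-11/16-o(1)} .
\]
Again $\pi(\bt\mid y)\le M_\bt/M_{\{3\}}\to0$ in probability.
\end{proof}

\end{document}
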